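# Random Anchors: Near-Exact Convex Approximations for Distributionally Robust Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven distributionally robust chance constrained programs (DRCCPs) over Wasserstein balls are NP-hard. Convex approximations such as CVaR, ALSO-X and ALSO-X# have no general guarantee relative to the optimum. We show that the difficulty largely disappears once the ball is as large as its statistical justification requires. Suppose that the ball contains some log-concave distribution, or that its radius $\theta$ is of the distribution-free order. Take the Euclidean norm, and fix a finite Wasserstein type, the number of uncertain constraints, and $\delta>0$. Then polynomially many random convex approximations yield a feasible solution that is at least as good as the optimum at radius $(1+\delta)\theta$. Their number does not depend on the dimension, the risk level, or the spread of the data. For a single constraint it is linear in the sample size.

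For a single constraint over a type 2 ball, we also determine the dependence on $\delta$ at every radius. If $r$ eigenvalues of the sample covariance exceed $\theta^2$, then $O(\delta^{-r/2})$ second-order cone approximations suffice. This exponent is optimal under the Strong Exponential Time Hypothesis. For $r=0$ one such approximation is exact, while for $r=1$ the problem is already NP-hard.

## 1 Introduction

We study the distributionally robust chance constrained program

$$
v^*(\theta)=\min\{c^\top x:\ x\in\mathcal X\cap Z(\theta)\},\tag{1}
$$

$$
Z(\theta)=\Big\{x\in\mathbb R^n:\ \inf_{\mathbb P\in\mathcal P_q(\theta)}\mathbb P\{a_i(x)^\top\xi\le b_i(x),\ \forall i\in[I]\}\ge1-\varepsilon\Big\}.
$$

Here $a_i:\mathbb R^n\to\mathbb R^m$ and $b_i:\mathbb R^n\to\mathbb R$ are affine, and $\varepsilon\in(0,1)$. The set $\mathcal X$ is compact and may be nonconvex. The problem is a *single* DRCCP if $I=1$ and a *joint* DRCCP otherwise. The set $Z(\theta)$ is an intersection of ordinary chance constrained sets, so it is closed.

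For $\delta\in(0,1]$, call a method **$\delta$-exact** if it returns only points of $\mathcal X\cap Z(\theta)$, and returns one of cost at most $v^*((1+\delta)\theta)$ whenever this value is finite. Such a method never violates the given constraint.

### 1.1 Wasserstein Ambiguity Set

For $q\in[1,\infty]$, the set $\mathcal P_q(\theta)$ consists of the distributions within type $q$ Wasserstein distance $W_q\le\theta$ of a reference distribution $\mathbb P_\zeta$. We assume the following.

**A1.** The support is $\mathbb R^m$, the transport norm $\|\cdot\|$ is Euclidean, and $\theta>0$. The random vector $\zeta$ is uniform on samples $\zeta^1,\dots,\zeta^N$, with repetitions allowed.

Mahalanobis norms reduce to A1 by a linear change of variables. In Sections 2–4 we also take $\mathbb E\zeta=0$, since the mean can be absorbed into $b_i$.

Define the random slacks and signed distances

$$
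s_i(x)=b_i(x)-a_i(x)^\top\zeta,\qquad d_i(x)=\frac{s_i(x)}{\|a_i(x)\|},\qquad d(x)=\min_{i\in[I]} d_i(x).
$$

If $a_i(x)=0$, put $d_i(x)=+\infty$ when $b_i(x)\ge0$ and $d_i(x)=-\infty$ otherwise. For a function $f$ on the samples and $q<\infty$, let

$$
D(f)=\min_{w\in\mathcal W}\big(\mathbb E[w f_+^q]\big)^{1/q},\qquad \mathcal W=\{w\in[0,1]^N:\mathbb Ew=\varepsilon\}.
$$

For $q=\infty$, let $D(f)$ be the $(\lfloor\varepsilon N\rfloor+1)$-th smallest value of $f_+$. The known reformulation of the chance constraint ([14, Section 1.1 and Appendix B.1], extending [5, 25]) is

$$
x\in Z(\theta)\iff D(d(x))\ge\theta.\tag{2}
$$

The functional $D$ is monotone and positively homogeneous, and it depends only on $f_+$. For real-valued $f$ and $f'$, Minkowski's inequality gives

$$
D(f')\ge D(f)-\|(f-f')_+\|_q.\tag{3}
$$

The usual reason for choosing a Wasserstein ball is that it should contain the true distribution [10, 17]. We formalize this as follows.

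**Definition 1.** For $\kappa\ge1$, the radius is *$\kappa$-valid* if one of the following holds:

- **(V1)** some log-concave distribution $\mathbb P^*$ satisfies $W_q(\mathbb P^*,\mathbb P_\zeta)\le\kappa\theta$;
- **(V2)** $R_qN^{-1/m}\le\kappa\theta$, where $R_q$ is the $L_q$ norm of $\|\zeta-\mathbb E\zeta\|$.

Condition (V1) holds with $\kappa=1$ whenever the ball contains a Gaussian distribution, a uniform distribution on a convex body, or any other log-concave distribution. That distribution need not be known.

Condition (V2) covers distribution-free radii. Suppose that the truth is known only to be supported in a ball of radius $R_0$. Suppose also that $\theta$ is fixed in advance so that every such truth is covered with positive probability. Applying Markov's inequality to the uniform distribution on that ball gives $N(2\theta/R_0)^m\ge1/2$. Since $R_q\le2R_0$, condition (V2) holds with $\kappa=8$.

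### 1.2 Relevant Literature

Data-driven DRCCPs are strongly NP-hard [26]. For $q=1$, single DRCCPs and certain joint ones have mixed-integer conic reformulations with one binary variable per sample [5, 25]. Convexity is known for Gaussian reference distributions, and for log-concave ones under right-hand side uncertainty [22]. Those results concern the *center* of the ball and do not apply to an empirical center.

The standard convex approximation uses CVaR [18]. ALSO-X [1, 13] and Jiang and Xie's ALSO-X# [14] improve on it through a bilevel search. Jiang and Xie prove that ALSO-X# is exact under single-index conditions. They note that type 2 instances may have no mixed-integer reformulation, and they close by asking about approximation guarantees. More recently, Chen and Jiang [4] studied a scenario-wise scaling of CVaR that can be exact but is NP-hard to optimize. Wang, Jiang and Shen [24] gave a sequential convex method for $q=1$ that converges to critical points.

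The closest global guarantees that we know come from learning halfspaces with a margin [2, 8, 9]. Translated to our setting, their cost is exponential in the squared ratio of the data radius to $\theta$. For a valid radius, this ratio can be a power of $N$. Theorem 1 replaces the data radius by the distance from the data to the class of log-concave distributions.

We borrow several ideas. The Gaussian shift argument is classical in the study of small balls and metric entropy [16]. The link between Gaussian small balls and quantization appears in [6]. Paouris [19] obtained small-ball estimates for log-concave measures from their marginals. Trimmed sums of squares are written as differences of convex functions in [11]. For quadratic programs with $r$ negative eigenvalues, Vavasis [23] obtained the exponent $r/2$, and Pardalos and Vavasis [20] proved hardness for $r=1$.

### 1.3 Contributions

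(i) We introduce *random anchoring*. For a valid radius and fixed $q<\infty$, $I$, $\kappa$ and $\delta$, it is $\delta$-exact with high probability after $O(N^{3I-2})$ convex approximations (Theorem 1). We impose no structure on $\mathcal X$ or on the affine maps. ALSO-X# has no such guarantee, even in dimension one (Example 1).

(ii) For $q=2$ and $I=1$, we show that $Z(\theta)$ is the union of an $r$-parameter family of second-order cone representable sets. Here $r$ counts the sample covariance eigenvalues above $\theta^2$. Only $O(\delta^{-r/2})$ of these sets are needed, and for $r=0$ one is exact (Theorem 2).

(iii) Under standard complexity hypotheses, we prove that the threshold for convexity, the exponent $r/2$, and the dependence on $\kappa$ cannot be improved (Theorem 3).

**Organization.** Section 2 describes the method, and Section 3 proves its guarantee. Section 4 treats type 2 balls at arbitrary radii. Section 5 gives the lower bounds, and Section 6 concludes.

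**Notation.** We write $[k]=\{1,\dots,k\}$ and $f_+=\max\{f,0\}$. For a random variable $f$, its $L_q$ norm is $\|f\|_q$. The identity matrix is $\mathrm{Id}$, and $\gamma_m$ is the standard Gaussian measure on $\mathbb R^m$. Log-concave distributions may be supported on affine subspaces, including single points. As in [14], we count subproblems and treat each as solved exactly. The subproblems are convex programs when $\mathcal X$ is convex.

## 2 Random Anchoring

We first show that a valid radius does not rescue the existing approximations. We then describe the new one.

### 2.1 State-of-the-art Convex Approximations

Given a budget $t$, the lower level of ALSO-X# solves

$$
\min_{x\in\mathcal X,\ c^\top x\le t,\ \beta\le0}\ \sup_{\mathbb P\in\mathcal P_q(\theta)}\Big\{\varepsilon\beta+\mathbb E_{\mathbb P}\big(\max_i\{a_i(x)^\top\xi-b_i(x)\}-\beta\big)_+\Big\}.\tag{4}
$$

The upper level seeks the smallest $t$ for which the minimizer lies in $Z(\theta)$. ALSO-X fixes $\beta=0$. The CVaR approximation instead requires the value of (4) to be nonpositive.

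**Example 1.** Let the samples be the midpoints of $N$ equal subintervals of $[-1,1]$, and let $\theta=1/N$. For every $q$, the ball contains the uniform distribution $\mathbb U$ on $[-1,1]$. Take $\varepsilon=1/4$, $c=0$, $\mathcal X=[1,40]$, $a_1(x)=x$ and $b_1(x)=0.6x-2$.

The objective of (4) is uniformly within $80/N$ of the convex function

$$F(x,\beta)=\beta/4+\mathbb E_{\mathbb U}(x\xi-b_1(x)-\beta)_+.$$

Near $(5,0)$ we have $F=\beta/4+(0.4x+2-\beta)^2/(4x)$. At that point $\partial_xF=0$, $\partial_x^2F>0$ and $\partial_\beta F<0$. Hence $(5,0)$ is the unique minimizer over $\beta\le0$, with value $0.8$.

As $N\to\infty$, the lower-level solutions therefore tend to $x=5$, whose violation probability under $\mathbb U$ is $0.4$. For large $N$, none of the three approximations finds a feasible point. However, $d(40)=0.55-\zeta$. By (2), for large $N$ the point $x=40$ is feasible even at a positive radius independent of $N$. ⋄

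### 2.2 What is Random Anchoring?

Problem (4) penalizes the shortfall of the slack below a constant target $-\beta$. We replace this constant by a target that varies with the sample.

Fix $\tau>0$. An *anchor* is a tuple $f=(f_1,\dots,f_I)$ of real functions on the samples such that $D(\min_i f_i)\ge\theta+I\tau$. It defines the set

$$
K(f)=\Big\{x:\ \exists t\in\mathbb R^I,\ \ \|a_i(x)\|\le t_i,\ \ \|(t_if_i-s_i(x))_+\|_q\le\tau t_i,\ \forall i\in[I]\Big\}.\tag{5}
$$

Like the CVaR approximation, this system has $O(IN)$ auxiliary variables in conic form.

**Proposition 1.** *For every anchor $f$, the set $K(f)$ is closed and convex, and $K(f)\subseteq Z(\theta)$.*

*Proof.* The constraints in (5) are convex in $(x,t)$. Since $\|(f_i)_+\|_q\ge\theta+\tau$, they force $\theta t_i\le\|s_i(x)\|_q$. Thus their projection onto $x$ is closed and convex.

Let $(x,t)$ satisfy (5). If $t_i>0$, put $f_i'=s_i(x)/t_i$. If $t_i=0$, then $a_i(x)=0$ and $b_i(x)\ge0$, and we put $f_i'=f_i$. In both cases,

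$$(d_i(x))_+\ge(f'_i)_+\qquad\text{and}\qquad\|(f_i-f_i')_+\|_q\le\tau.$$

Moreover, $(\min_if_i-\min_if'_i)_+\le\sum_i(f_i-f_i')_+$. Inequality (3) now gives $D(d(x))\ge D(\min_if_i')\ge\theta$, and (2) applies. □

Algorithm 1 draws affine anchors at random. Below, $R=\max_j\|\zeta^j\|$.

> **Algorithm 1 (Random anchoring).**
>
> **Input:** $\delta\in(0,1]$, a scale $\omega\ge1$, and a number of rounds $M$. Set $\tau=\delta\theta/(2I)$ and $\sigma=\delta/(4I\omega)$.
>
> In each round, with all draws independent:
>
> 1. Draw $g_1,\dots,g_I$ from $\mathcal N(0,\sigma^2\mathrm{Id})$.
> 2. Set $h_1=0$, and draw $h_2,\dots,h_I$ uniformly from $[-2R-\tau/2,\ 2R+\tau/2]$.
> 3. Find the smallest $\beta$ for which the functions $f_i=\beta+h_i-g_i^\top\zeta$ form an anchor.
> 4. Minimize $c^\top x$ over $\mathcal X\cap K(f)$.
>
> **Output:** the best point found, if any.

Step 3 is a one-dimensional search. Indeed, $D(\min_if_i)$ is continuous and nondecreasing in $\beta$, and it ranges from $0$ to $\infty$. By Proposition 1, every output is feasible, whatever the input parameters.

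## 3 Random Anchoring is Near-Exact When the Radius is Valid

This section proves the main result.

**Theorem 1.** *There is a universal constant $C\ge1$ with the following property. Suppose that the radius is $\kappa$-valid, and let $p=\min\{q,1+\ln N\}$. Set $\omega=Cp\kappa$ under (V1), or $\omega=6\sqrt p\,\kappa$ under (V2). For $\alpha\in(0,1)$, Algorithm 1 is $\delta$-exact with probability at least $1-\alpha$ if*

$$
M\ \ge\ N^{3I-2}\exp\!\big(16I^3\omega^2/\delta^2\big)\ln(1/\alpha).
$$

The proof passes through the small-ball condition

$$
\gamma_m\{g:\ \|g^\top\zeta\|_q\le\omega\theta\}\ \ge\ \frac1{8N}.\tag{6}
$$

We show that (6) suffices for the algorithm, and then that a valid radius implies (6).

### 3.1 The Success Probability of One Round

**Proposition 2.** *Suppose that (6) holds, and fix $x\in Z((1+\delta)\theta)$. In each round, $x\in K(f)$ with probability at least $N^{-(3I-2)}\exp(-16I^3\omega^2/\delta^2)$.*

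*Proof.* Feasibility implies $b_i(x)\ge0$ whenever $a_i(x)=0$. For such $i$, constraint (5) holds with $t_i=0$. We may therefore assume that some $a_i(x)$ is nonzero.

**Step I: bounded offsets.** Write $d_i(x)=\beta_i-u_i^\top\zeta$. Here $u_i$ is a unit vector if $a_i(x)\ne0$, and otherwise $u_i=0$ and $\beta_i=+\infty$. Let $i_0$ minimize $\beta_i$, and put

$$
\bar\beta_i=\min\{\beta_i,\ \beta_{i_0}+2R\},\qquad \bar f_i=\bar\beta_i-u_i^\top\zeta.
$$

Then $\bar f_i\le d_i(x)$. If $\bar\beta_i<\beta_i$, then $\bar f_i\ge\beta_{i_0}+R\ge d_{i_0}(x)$. Hence $\min_i\bar f_i=d(x)$. We also have $|\bar\beta_i-\bar\beta_1|\le2R$.

**Step II: a sufficient event.** Suppose that for every $i$,

$$
\|(g_i-u_i)^\top\zeta\|_q\le\tau/2,\qquad |h_i-(\bar\beta_i-\bar\beta_1)|\le\tau/2.\tag{7}
$$

The functions $\hat f_i=\bar\beta_1+h_i-g_i^\top\zeta$ then satisfy $\|\hat f_i-\bar f_i\|_q\le\tau$. By (2) and (3),

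$$
D(\min_i\hat f_i)\ge(1+\delta)\theta-I\tau=\theta+I\tau.
$$

Thus Step 3 of the algorithm selects $\beta\le\bar\beta_1$, so $f_i\le\hat f_i$. It follows that $\|(f_i-d_i(x))_+\|_q\le\tau$. Therefore (5) holds with $t_i=\|a_i(x)\|$.

**Step III: the probability of (7).** The set $A=\{g:\|g^\top\zeta\|_q\le\omega\theta\}$ is symmetric. Hence, for every vector $v$,

$$
\gamma_m(A+v)=e^{-\|v\|^2/2}\int_A\cosh(v^\top g)\,d\gamma_m(g)\ge e^{-\|v\|^2/2}\gamma_m(A).
$$

Take $v=u_i/\sigma$ and note that $\sigma\omega\theta=\tau/2$. The first inequality in (7) then has probability at least $e^{-1/(2\sigma^2)}/(8N)$.

Next we claim that $R\le8N^2\omega\theta$. If $R>0$, choose $j$ with $\|\zeta^j\|=R$. Since $\|g^\top\zeta\|_q\ge|g^\top\zeta^j|/N$, condition (6) gives $1/(8N)\le N\omega\theta/R$, which proves the claim.

The second inequality in (7) is automatic for $i=1$. For $i\ge2$, it has probability $\tau/(4R+\tau)\ge\sigma/(17N^2)$. By independence, the reciprocal of the probability of (7) is at most

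$$
N^{3I-2}(136/\sigma)^Ie^{I/(2\sigma^2)}\le N^{3I-2}e^{I/\sigma^2}.
$$

The last inequality uses $1/\sigma\ge4$. Finally, $I/\sigma^2=16I^3\omega^2/\delta^2$. □

### 3.2 A Valid Radius Implies the Small-Ball Condition

We use three published facts, in which $L$ and $C_1$ are universal constants.

- **(F1)** A log-concave random vector in $\mathbb R^k$ with nonsingular covariance $S$ has density at most $L^k/\sqrt{\det S}$. This is the slicing theorem of Klartag and Lehec [15], in its standard equivalent form for log-concave densities [3].
- **(F2)** Linear images of log-concave distributions are log-concave. A centered log-concave random variable $Y$ satisfies $\|Y\|_p\le C_1p\|Y\|_2$ for all $p\ge1$ [3].
- **(F3)** Symmetric closed convex sets $A,B$ satisfy $\gamma_m(A\cap B)\ge\gamma_m(A)\gamma_m(B)$ [21].

The next lemma is the link between statistics and computation. If $N$ points approximate a log-concave distribution, then the Gaussian with the same covariance has small-ball probability of order at least $1/N$.

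**Lemma 1.** *Let $\xi$ be log-concave in $\mathbb R^m$ with covariance $S$. Suppose that $\mathbb E\|\xi-\zeta\|\le\Delta$, where $\Delta>0$ and $\zeta$ takes at most $N$ values. Then, for a universal constant $C_0$,*

$$
\gamma_m\{g:\|S^{1/2}g\|\le C_0\Delta\}\ge\frac1{4N}.
$$

*Proof.* **Step I: a volume bound.** Let $Y$ be log-concave in $\mathbb R^k$ with nonsingular covariance $S_Y$. Suppose that $\mathbb E\|Y-Y'\|\le\Delta$, where $Y'$ takes at most $N$ values. By Markov's inequality, $N$ balls of radius $2\Delta$ carry at least half the mass of $Y$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so (F1) gives

$$
\sqrt{\det S_Y}\le2N\big(C_2\Delta/\sqrt k\big)^k,\qquad C_2=2L\sqrt{2\pi e}.\tag{8}
$$

**Step II: grouping the coordinates.** Rotate so that $S=\mathrm{Diag}(\nu_1,\dots,\nu_m)$, and put $H=27C_2^2\Delta^2$. We show that $\sum_i\nu_ig_i^2\le2H$ with probability at least $1/(4N)$. If $\sum_i\nu_i\le H$, this follows from Markov's inequality.

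Otherwise, choose $w>0$ with $\sum_i\min\{\nu_i,w\}=H$. The set $B=\{i:\nu_i>w\}$ is nonempty. Make each index in $B$ a group of its own. Collect the other indices greedily into groups of total variance in $[w,2w)$, leaving a remainder of total variance below $w$. Call all the groups $G_1,\dots,G_k$. Then $k\ge|B|\ge1$ and $H\le3kw$.

For signs $\epsilon_i\in\{-1,1\}$, define $\Gamma:\mathbb R^m\to\mathbb R^k$ by $(\Gamma v)_l=\sum_{i\in G_l}\epsilon_iv_i$. With independent uniform signs, $\mathbb E_\epsilon\|\Gamma v\|^2\le\|v\|^2$. Hence some choice of signs satisfies $\mathbb E\|\Gamma\xi-\Gamma\zeta\|\le\Delta$.

The covariance of $\Gamma\xi$ is diagonal, with entries $\sum_{i\in G_l}\nu_i\ge w$. Applying (8) to $Y=\Gamma\xi$ yields

$$
\prod_{i\in B}\sqrt{\nu_i/w}\ \le\ 2N\Big(\frac{C_2\Delta}{\sqrt{kw}}\Big)^k\le\ 2N\cdot3^{-k}.\tag{9}
$$

**Step III: the Gaussian probability.** A standard normal variable lies in $[-t,t]$ with probability at least $t/3$ for $0\le t\le1$. By (9), the event that $\nu_ig_i^2\le w$ for all $i\in B$ has probability at least $1/(2N)$. Independently, $\sum_{i\notin B}\nu_ig_i^2\le2\sum_{i\notin B}\nu_i$ with probability at least $1/2$. On both events, $\sum_i\nu_ig_i^2\le2H$. We may take $C_0=\sqrt{54}\,C_2$. □

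*Proof of Theorem 1.* Every function $f$ on the $N$ equiprobable samples satisfies $\|f\|_q\le e\|f\|_p$. A standard normal variable has $L_p$ norm at most $\sqrt p$. Thus, for any random vector $\eta$ with finite $p$-th moment, Fubini's theorem and Markov's inequality give

$$
\gamma_m\big\{g:\|g^\top\eta\|_p\le2\sqrt p\,(\mathbb E\|\eta\|^p)^{1/p}\big\}\ge\tfrac12.\tag{10}
$$

We verify (6) in each case.

**Case I: (V1) holds.** Put $\Delta=\kappa\theta$. Couple $\zeta$ with $\xi\sim\mathbb P^*$ so that $\mathbb E\|\xi-\zeta\|^p\le\Delta^p$, and let $S$ be the covariance of $\xi$. Since $\mathbb E\zeta=0$, we can write $\zeta=(\xi-\mathbb E\xi)+\eta$ with $(\mathbb E\|\eta\|^p)^{1/p}\le2\Delta$. By (F2),

$$
\|g^\top\zeta\|_q\le e\big(C_1p\,\|S^{1/2}g\|+\|g^\top\eta\|_p\big).
$$

Lemma 1, (10) and (F3) show that the right side is at most $e(C_0C_1p+4\sqrt p)\Delta$ on a set of Gaussian measure at least $1/(8N)$. This proves (6) with $C=e(C_0C_1+4)$.

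**Case II: (V2) holds.** A change of variables gives $\gamma_m(tA)\ge t^m\gamma_m(A)$ for $0<t\le1$. Apply this with $t=N^{-1/m}$ to the set in (10) with $\eta=\zeta$. On a set of measure at least $1/(2N)$, we obtain

$$\|g^\top\zeta\|_q\le2e\sqrt p\,R_qN^{-1/m}\le\omega\theta.$$

In both cases, apply Proposition 2 to an optimal solution at radius $(1+\delta)\theta$, if one exists. The probability that all $M$ rounds miss it is at most $\alpha$. Proposition 1 gives feasibility of the output. □

Theorem 1 has the following consequences.

(i) For fixed $\alpha$ and $N\ge2$, the numbers of subproblems are as follows. Only (V1) with $q=\infty$ gives a quasi-polynomial bound.

| | $q<\infty$ | $q=\infty$ |
|---|---|---|
| (V1) | $N^{3I-2}\,2^{O(I^3q^2\kappa^2/\delta^2)}$ | $N^{O(I^3\kappa^2\log N/\delta^2)}$ |
| (V2) | $N^{3I-2}\,2^{O(I^3q\kappa^2/\delta^2)}$ | $N^{O(I^3\kappa^2/\delta^2)}$ |

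(ii) For finite $q$, the bound remains polynomial when $\kappa=O(\sqrt{\log N})$. The ball may therefore miss the truth by this factor.

(iii) For continuous packing problems, we obtain an ordinary approximation scheme. Suppose that, before centering, each $a_i$ is linear, each $b_i$ is a nonnegative constant, and $a_i(x)^\top\zeta^j\ge0$ on $\mathcal X$. Suppose also that $\mathcal X$ is convex and contains $0$. Then $d(x/(1+\delta))\ge(1+\delta)d(x)$ on $\mathcal X$. Hence a $\delta$-exact output earns at least a fraction $1/(1+\delta)$ of the optimal profit $-v^*(\theta)$.

## 4 Exactness: Single DRCCPs under the Type 2 Wasserstein Ambiguity Set

We now take $q=2$ and $I=1$, and allow any radius. Abbreviate $a=a_1(x)$, $b=b_1(x)$ and $s=s_1(x)$.

Let $\Sigma=\mathbb E\zeta\zeta^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $v_1,\dots,v_m$. Put

$$r=|\{i:\lambda_i>\theta^2\}|.$$

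Split $\Sigma-\theta^2\mathrm{Id}=\Sigma_+-\Sigma_-$ into its positive and negative spectral parts, and define

$$
G(x)=a^\top\Sigma_-a+\mathbb E(-s)_+^2+\max_{w\in\mathcal W}\mathbb E[(1-w)s_+^2],
$$

$$
y(x)=\Big(b,\ \sqrt{\lambda_1-\theta^2}\,v_1^\top a,\ \dots,\ \sqrt{\lambda_r-\theta^2}\,v_r^\top a\Big)\in\mathbb R^{r+1}.
$$

For a unit vector $u\in\mathbb R^{r+1}$, let $K_u=\{x:\sqrt{G(x)}\le u^\top y(x)\}$.

Each $K_u$ is second-order cone representable. To see this, dualize the maximum over $w$, and put $t=u^\top y(x)$ and $s^j=b-a^\top\zeta^j$. Then $x\in K_u$ if and only if there are nonnegative $\beta,z_0,z_j,s_j^+,s_j^-$ such that

$$
\begin{gathered}
s_j^+\ge s^j,\qquad s_j^-\ge-s^j,\qquad (s_j^+)^2\le t(\beta+z_j)\qquad(j\in[N]),\\
a^\top\Sigma_-a+\frac1N\sum_{j\in[N]}(s_j^-)^2\le tz_0,\qquad z_0+(1-\varepsilon)\beta+\frac1N\sum_{j\in[N]}z_j\le t.
\end{gathered}\tag{11}
$$

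For $t>0$, this system expresses $G/t\le t$. For $t=0$, it expresses $G=0$. Let $e_0=(1,0,\dots,0)\in\mathbb R^{r+1}$.

**Theorem 2.** *Let $q=2$ and $I=1$.*

*(a) The set $Z(\theta)$ is the union of $K_u$ over all unit vectors $u\ne-e_0$. In particular, if $\theta^2\ge\lambda_1$, then $Z(\theta)$ is described exactly by (11) with $t=b$.*

*(b) If $r\ge1$, there is an explicit set $U$ of unit vectors such that*

$$
Z((1+\delta)\theta)\subseteq\bigcup_{u\in U}K_u\subseteq Z(\theta),\qquad
|U|\le1+2(r+1)\left\lceil\sqrt{\frac{9r\lambda_1}{\varepsilon(1-\varepsilon)\theta^2\delta}}\,\right\rceil^{r}.
$$

*Minimizing $c^\top x$ over $\mathcal X\cap K_u$ for each $u\in U$ is therefore $\delta$-exact.*

*Proof.* We have $G=a^\top\Sigma_-a+\mathbb Es^2-D(s)^2$ and $\mathbb Es^2=b^2+a^\top\Sigma a$. Therefore

$$
D(s)^2-\theta^2\|a\|^2=\|y\|^2-G.\tag{12}
$$

**Step I: part (a) when $a=0$.** If $b\ge0$, then $G=(1-\varepsilon)b^2$, so $x\in K_{e_0}$. If $b<0$, then $G=b^2$, so $x\in K_u$ only for $u=-e_0$. In both cases this agrees with membership in $Z(\theta)$.

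**Step II: part (a) when $a\ne0$.** By (2) and (12), $x\in Z(\theta)$ if and only if $\sqrt G\le\|y\|$. This is equivalent to $x\in K_u$ for some unit vector $u$.

It remains to exclude $u=-e_0$. If $x\in K_{-e_0}$, then $b\le0$ and $G\le b^2$. By (12),

$$
D(s)^2\ge\theta^2\|a\|^2+a^\top\Sigma_+a\ge a^\top\Sigma a,\qquad D(s)>0.
$$

On the other hand, $b\le0$ gives $D(s)^2\le\mathbb E(-a^\top\zeta)_+^2$. Thus $a^\top\zeta$ is not identically zero. Since it has mean zero, $\mathbb E(-a^\top\zeta)_+^2<a^\top\Sigma a$, a contradiction. When $r=0$, the only remaining unit vector is $e_0$.

**Step III: part (b).** Put

$$B=3\sqrt{\frac{\lambda_1}{\varepsilon(1-\varepsilon)}},\qquad \rho=\theta\sqrt\delta.$$

Divide each facet of $[-1,1]^{r+1}$ into $\lceil\sqrt rB/\rho\rceil^r$ equal cubes. Let $U$ consist of $e_0$ and the normalized centers of these cubes, omitting $-e_0$. Part (a) gives the second inclusion.

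Let $x\in Z((1+\delta)\theta)$. By Step I and homogeneity in $(a,b)$, we may assume $\|a\|=1$.

If $b\ge2\sqrt{\lambda_1/\varepsilon}$, then (3) gives $D(s)\ge\sqrt\varepsilon\,b-\sqrt{\lambda_1}\ge\sqrt{\lambda_1}$. By (12), $b^2-G=D(s)^2-\theta^2-a^\top\Sigma_+a\ge0$. Hence $x\in K_{e_0}$.

Now suppose that $b<2\sqrt{\lambda_1/\varepsilon}$. Since $D(s)>0$, we have $\mathbb P_\zeta\{s>0\}>1-\varepsilon$. Chebyshev's inequality gives $b\ge-\sqrt{\lambda_1/(1-\varepsilon)}$, and hence $\|y\|\le B$. Also, (12) gives $\|y\|^2-G\ge2\rho^2$, so $\|y\|>\rho$.

Scale $y$ onto the boundary of the cube, and let $u$ be the normalized center of a cell containing the scaled point. Then $y$ is within distance $\rho$ of the ray through $u$. Consequently $u^\top y>0$ and $(u^\top y)^2\ge\|y\|^2-\rho^2\ge G$. Thus $x\in K_u$, and Step II shows that $u\ne-e_0$. □

For whitened data of moderate dimension, covering a Gaussian already forces exactness.

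**Corollary 1.** *Let $q=2$, $I=1$ and $\Sigma=\mathrm{Id}$. If the ambiguity set contains a Gaussian distribution and $N\le m^{m/2}$, then $Z(\theta)$ is described exactly by (11) with $t=b$.*

*Proof.* By Theorem 2, it suffices to show that $\theta\ge1$. Suppose that $\theta<1$, and couple a Gaussian $\xi$ with $\zeta$ so that $\mathbb E\|\xi-\zeta\|^2\le\theta^2$. The covariance $S$ of $\xi$ is nonsingular, because its standard deviation in every direction is at least $1-\theta$.

Let $Q=\mathrm{Cov}(\xi,\zeta)$, and let $h$ denote differential entropy. The mutual information of $\xi$ and $\zeta$ is at most $\ln N$. Gaussians maximize entropy for a given covariance, so

$$
\ln N\ge h(\xi)-h(\xi-Q\zeta)\ge\frac12\ln\frac{\det S}{\det(S-QQ^\top)}=-\frac12\ln\det(\mathrm{Id}-Q^\top S^{-1}Q).
$$

The last matrix is the residual covariance in the least-squares regression of $\zeta$ on $\xi$. Its trace is at most $\theta^2$, so its determinant is at most $(\theta^2/m)^m$. Hence $N\ge(\sqrt m/\theta)^m>m^{m/2}$, a contradiction. □

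We add two remarks.

(i) The assumption $\Sigma=\mathrm{Id}$ amounts to measuring transport in the Mahalanobis norm of the sample covariance. For $m=20$, Corollary 1 allows more than $10^{13}$ samples.

(ii) If $r=0$, replacing the lower-level objective of ALSO-X# by $\sqrt{G(x)}-b_1(x)$ makes the bilevel method exact for every $\mathcal X$. No single-index condition is required.

## 5 Hardness: The Threshold and the Exponents are Tight

We use two standard hypotheses.

- **SETH** [12]: for every $\gamma>0$, there is $k$ such that $k$-SAT on $n$ variables has no $O(2^{(1-\gamma)n})$-time algorithm.
- **Gap-ETH** [7], in its bounded-occurrence form: there are constants $\gamma_0\in(0,1)$ and $d_0\ge1$ for which the following problem has no $2^{o(n)}$-time algorithm. The input is a 3-CNF formula on $n$ variables, each occurring at most $d_0$ times. The task is to decide whether it is satisfiable or every assignment violates at least $\gamma_0n$ clauses.

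For randomized algorithms, we use the randomized versions. Let $\mathcal L$ denote the input length.

**Theorem 3.** *Let $q=2$, $I=1$ and $\varepsilon=1/4$, and let $\mathcal X$ range over rational polytopes.*

*(a) Fix $r\ge1$ and $\gamma\in(0,1/2)$. There are a reference distribution in $\mathbb R^{r+1}$ and a radius $\theta$, with exactly $r$ covariance eigenvalues above $\theta^2$, for which:*

- *deciding whether (1) is feasible is NP-hard;*
- *under SETH, no $\delta$-exact algorithm runs in time $\delta^{-(r/2-\gamma)}\,\mathrm{poly}(\mathcal L)$.*

*They can be chosen with $\lambda_1\le(1+\gamma)\theta^2$. Alternatively, they can be chosen so that (V1) holds with $\kappa=1$.*

*(b) Under Gap-ETH, there is a constant $\delta>0$ such that no $\delta$-exact algorithm runs in time $2^{o(\kappa^2)}\,\mathrm{poly}(\mathcal L)$ on instances satisfying (V1).*

*Proof.* See Appendix A. □

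Part (a) shows that both the threshold $\theta^2=\lambda_1$ and the exponent $r/2$ in Theorem 2 are sharp. It also limits possible improvements of Theorem 1. Even for a 1-valid radius, exact solution is NP-hard. Since $r$ is arbitrary, SETH also excludes a running time polynomial in $\mathcal L$ and $1/\delta$. Part (b) matches the dependence on $\kappa$ in Theorem 1.

## 6 Conclusion

A Wasserstein ball that covers a log-concave truth, or has a distribution-free radius, makes the DRCCP solvable to any fixed accuracy by polynomially many convex approximations. This holds for the Euclidean norm, every finite type, and any fixed number of uncertain constraints. For single type 2 constraints at an arbitrary radius, the optimal exponent in $1/\delta$ is half the number of principal standard deviations above the radius.

These are worst-case results. The constants in Theorem 1 are large, and we have not tested the methods numerically. Radii tuned by cross-validation can be far below the valid range, in which case $\kappa$ and $r$ may be large. Our results also leave open other transport norms, a growing number of joint constraints, and a polynomial bound under (V1) for $q=\infty$.

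## Appendix A. Proof of Theorem 3

A $\delta$-exact algorithm distinguishes the case $\mathcal X\cap Z((1+\delta)\theta)\ne\emptyset$ from the case $\mathcal X\cap Z(\theta)=\emptyset$. We prove hardness of this distinction. The reference distributions below are not centered, which does not affect (2).

### A.1 Encoding a Reverse Convex Constraint

**Lemma 2.** *Let $Y\in\mathbb R^r$ be uniform on a finite set, with mean zero and covariance $\vartheta^2\mathrm{Id}$, where $2\theta<\vartheta\le1$. Let $B$ be an independent Bernoulli variable with mean $1/4$. Let $\zeta$ be either $(Y,\theta B)$ or $(BY,\theta B)$.*

*Suppose that $t(x)\in\mathbb R^r$ and $z(x)\in\mathbb R$ are affine, with $|t(x)^\top Y|\le1$ and $|z(x)|\le1$ on $\mathcal X$. Define*

$$
\mu=\frac{\vartheta^2-4\theta^2}{256},\qquad a_1(x)=\big(\theta t/4,\ 1+\mu z\big),\qquad b_1(x)=\theta(3-\mu z).
$$

*Then $x\in\mathcal X$ belongs to $Z(\theta)$ if and only if $\|t\|^2\ge z$. It belongs to $Z((1+\delta)\theta)$ if $\mu(\|t\|^2-z)\ge\delta$.*

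*Proof.* When $B=1$, the slack is $2\theta(1-\mu z)-\theta t^\top Y/4>0$. When $B=0$, it is at least $2\theta(1-\mu z)+\theta(1+\mu z)-\theta/4$, which exceeds every slack with $B=1$. The smallest quarter of the slacks thus consists of those with $B=1$. Consequently,

$$
D(s_1)^2=\theta^2(1-\mu z)^2+\frac{\theta^2\vartheta^2\|t\|^2}{64},\qquad D(s_1)^2-\theta^2\|a_1\|^2=4\theta^2\mu(\|t\|^2-z).
$$

Since $\vartheta\|t\|\le1$, we have $0<\|a_1\|^2\le4/3$. Both claims follow from (2) and $(1+\delta)^2-1\le3\delta$. □

### A.2 Proof of Part (a)

**Step I: the reference distribution.** Divide $[-1,1]^r$ into $(3r)^r$ equal cubes, and let $Y$ be uniform on their centers. Then $\vartheta^2=1/3-1/(27r^2)>1/4$. Choose a rational $\theta\in[1/4,\vartheta/2)$. Both distributions in Lemma 2 can be written with $N=4(3r)^r$ equiprobable samples.

For $\zeta=(BY,\theta B)$, the covariance eigenvalues are $\vartheta^2/4$, with multiplicity $r$, and $3\theta^2/16$. Taking $\theta$ close to $\vartheta/2$ gives $\lambda_1\le(1+\gamma)\theta^2$.

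For $\zeta=(Y,\theta B)$, the eigenvalues are $\vartheta^2$, with multiplicity $r$, and $3\theta^2/16$. The squared $W_2$ distance to the uniform distribution on $[-1,1]^r\times\{0\}$ is at most $1/(27r)+\theta^2/4\le\theta^2$. Hence (V1) holds with $\kappa=1$.

**Step II: the polytope.** Consider a $k$-CNF formula on $n$ variables. Fix an integer $g\ge1$, and put $K=2^g$ and $\ell=\lceil n/(rg)\rceil$. After padding, arrange the variables into $r$ chains, each with $\ell$ blocks of $g$ variables.

For each block, introduce a probability vector $\pi$ on its assignments, numbered $0,\dots,K-1$. The *value* of a literal is its probability of being true, which is linear in $\pi$. Require the values of the literals in each clause to sum to at least one.

Along each chain, set $u_0=v_0=0$. For block $h\in[\ell]$ with probability vector $\pi$, introduce new variables $y_j,u_h,v_h$ subject to

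$$
0\le y_j\le\pi_j,\qquad\sum_jy_j=u_{h-1},
$$

$$
u_h=\frac{u_{h-1}+3\sum_jj\pi_j}{3K},\qquad v_h=\frac{v_{h-1}+6\sum_jjy_j+9\sum_jj^2\pi_j}{(3K)^2}.
$$

These constraints define $\mathcal X$. Its size is polynomial for fixed $g$. By induction, $u_h,v_h\in[0,1]$.

Let $J_h$ have law $\pi$. Put $T_j=y_j/\pi_j\in[0,1]$, with $T_j=0$ if $\pi_j=0$. Then

$$
(3K)^2(v_h-u_h^2)=v_{h-1}-u_{h-1}^2+6\,\mathrm{Cov}(J_h,T_{J_h})+9\,\mathrm{Var}(J_h).
$$

Since $J_h$ is integer valued,

$$
\mathrm{Cov}(J_h,T_{J_h})\ge-\tfrac12\sum_{j,j'}\pi_j\pi_{j'}|j-j'|\ge-\mathrm{Var}(J_h).
$$

It follows that

$$
v_\ell-u_\ell^2\ \ge\ 3(3K)^{-2\ell}\sum_{h\in[\ell]}\mathrm{Var}(J_h).\tag{13}
$$

If every $\pi$ in the chain is a point mass, then $v_\ell=u_\ell^2$.

**Step III: the gap.** Let $(u^{(i)},v^{(i)})$ be the final pair of chain $i$, and put $\varrho=(3K)^{-2\ell}/k$. Apply Lemma 2 with

$$
t=\frac1r\big(u^{(1)},\dots,u^{(r)}\big),\qquad z=\frac1{r^2}\Big(\sum_{i\in[r]}v^{(i)}-\varrho\Big),\qquad\delta=\frac{\mu\varrho}{r^2}.
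$$

A satisfying assignment gives a point of $\mathcal X$ with $\|t\|^2-z=\varrho/r^2$. This point lies in $Z((1+\delta)\theta)$.

Now suppose that the formula is unsatisfiable, and take any point of $\mathcal X$. Every clause has a literal of value at least $1/k$. If every block had an assignment of probability above $1-1/k$, these assignments together would satisfy all clauses. Hence some block has $\max_j\pi_j\le1-1/k$. For that block,

$$\mathrm{Var}(J_h)\ge\tfrac12\Big(1-\sum_j\pi_j^2\Big)\ge\frac1{2k}.$$

By (13), $\sum_i\big(v^{(i)}-(u^{(i)})^2\big)\ge3\varrho/2$. Thus $\|t\|^2<z$, and so $\mathcal X\cap Z(\theta)=\emptyset$.

Taking $k=3$ and $g=1$ proves NP-hardness. For fixed $r$, $g$ and $k$, we also have

$$
\delta^{-(r/2-\gamma)}=O\Big(2^{\,n(1+(\log_23)/g)(1-2\gamma/r)}\Big).
$$

Choose $g$, independently of $k$, so that the coefficient of $n$ in the exponent is below one. An algorithm with the stated running time would then contradict SETH. □

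### A.3 Proof of Part (b)

An analogous lower bound for learning with a margin appears in [8].

Take a Gap-ETH instance. By padding and decreasing $\gamma_0$, we may assume that $n$ is a perfect square. Let $\mathcal X\subseteq[0,1]^n$ be the usual relaxation, in which the literal values of each clause sum to at least one.

Let $Y$ be uniform on the $2n$ signed coordinate vectors of length $\sqrt n$, so that $\vartheta=1$. Apply Lemma 2 with $\theta=1/4$, $\zeta=(Y,\theta B)$, and

$$t_j(x)=\frac{2x_j-1}{\sqrt n},\qquad z=1-\frac{\gamma_0}{2d_0}.$$

The point mass at the origin shows that (V1) holds with $\kappa=4\sqrt{n+1}$.

A satisfying assignment has $\|t\|^2=1$. It therefore lies in $Z((1+\delta)\theta)$ for the constant $\delta=\mu\gamma_0/(2d_0)$.

In the other case, round any $x\in\mathcal X$ to a nearest binary vector. Each violated clause has a literal whose value at $x$ lies in $[1/3,1/2]$. Hence at least $\gamma_0n/d_0$ coordinates satisfy $(2x_j-1)^2\le1/9$. This gives $\|t\|^2\le1-8\gamma_0/(9d_0)<z$, so $\mathcal X\cap Z(\theta)=\emptyset$.

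A running time of $2^{o(\kappa^2)}\,\mathrm{poly}(\mathcal L)=2^{o(n)}$ would contradict Gap-ETH. □
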